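# Overshoot in the Proximal Value Method: A Sharp Threshold, Typical Failure and a Duality-Free Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proximal Value Method (PVM) of Cummins and Kerrigan solves a convex program by raising a scalar level towards the optimal value. Each iteration minimises a merit function at the current level and then takes a proximal step in all variables. We ask where this iteration goes when both subproblems are solved exactly. It is not the proximal point algorithm on the value function, and it can pass the optimal value and never return. We compute its worst-case step in closed form. A parameter schedule works on all feasible problems if and only if it has infinite sum and never exceeds $\sigma^\star\approx8.338$, and no adaptive rule based on local information is both safe and superlinear. For regular quadratic programs, the signs of one explicit vector decide whether large parameters cause overshoot at first order. On Gaussian linear programs in $n$ variables they do, with probability $1-\Theta(1/n)$. Finally, a stopping test without dual variables restores superlinear convergence, with zero overshoot, on feasible and infeasible quadratic programs.

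## 1. Introduction

Methods that reduce a constrained problem to a sequence of unconstrained ones usually update a penalty weight, a multiplier, or an estimate of the optimal value. The last option suits warm-starting, because only one scalar accompanies the primal guess. It also carries a risk: once the estimate is too high, the merit function no longer distinguishes optimal points from other feasible points below that level.

Cummins and Kerrigan (2026) propose to update the estimate by the Proximal Point Algorithm (PPA) of Rockafellar (1976), applied to a least-squares value function. They prove that exact PPA never overshoots. Their method, PVM, computes each update in two steps, which they identify with one PPA step. Overshoot is therefore attributed to inexact solves, and they conjecture that their bound on it is conservative.

We study the two-step map itself. The identification with PPA does not hold. Consider
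$$\min\ x_1+10x_2\quad\text{s.t.}\quad x_1+9x_2\ge0,\quad x_2\ge0,$$
whose optimal value is $0$. From the level $-5$, with exact solves and the published initial parameter $10^4$, PVM moves to the level $3.24$ and stays there. We determine how large this effect can be, when it occurs, and how to remove it.

*Related Work:* The least-squares level formulation goes back to Morrison (1968). Faster root-finding updates for feasible problems are given by Kowalik et al. (1969) and, with inexact solves and lower-bound oracles, by Aravkin et al. (2019). Estrin and Friedlander (2020) show that level-set methods return a wrong value when strong duality fails. The failure studied here is different, since it occurs on nondegenerate linear programs (LPs). The two-step scheme is modelled on the partial proximal method of Bertsekas and Tseng (1994). Our worst-case bound is in the spirit of performance estimation (Taylor et al., 2017), and our remedy is a relative error test in the spirit of Solodov and Svaiter (1999). Infeasible problems are treated with multipliers by Chiche and Gilbert (2016) and Andrews et al. (2025). We know of no earlier analysis that distinguishes the two-step map from PPA.

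*Contributions:*

1. We find the largest possible step of PVM, characterise the safe parameter schedules, and show that safe adaptive rules cannot be superlinear.
2. We give an exact formula for the first-order overshoot on a regular quadratic program (QP).
3. We show that this overshoot is positive on all but a $\Theta(1/n)$ fraction of solvable Gaussian LPs.
4. We show that a small relative gradient error $\eta$ causes overshoot $O(\eta^2)$ on QPs and none on LPs. This confirms the conjecture above for a corrected method, which converges superlinearly to the exact value.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\Pi_{\mathcal C}$ for projection onto $\mathcal C$, and $(\cdot)_+$ for the positive part. Vector inequalities are componentwise, and $A_B$ consists of the rows of $A$ indexed by $B$.

Section 2 recalls PVM. Section 3 treats general convex problems and Section 4 treats QPs. Section 5 works out an example and Section 6 concludes.

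## 2. Preliminaries

### 2.1 The Value Function

Let $f:\mathbb R^n\to\mathbb R$ be convex, let $\mathcal C\subseteq\mathbb R^m$ be nonempty, closed and convex, and consider
$$\min_{x,s}\ f(x)\quad\text{s.t.}\quad Ax+s=b,\quad s\in\mathcal C.\tag{1}$$
For $z=(x,s)$ and a level $t$, the residuals are
$$\rho=(f(x)-t)_+,\qquad e=Ax+s-b,\qquad \nu=s-\Pi_{\mathcal C}(s).$$
The merit function $r$ and the value function $r^\star$ are defined by
$$r_0(z)=\tfrac12(|e|^2+|\nu|^2),\qquad r(z,t)=\tfrac12\rho^2+r_0(z),\qquad r^\star(t)=\min_z r(z,t).$$
We assume the following throughout.

**Assumption 1.** Each $r(\cdot,t)$ attains its minimum, $r_0$ attains its minimum $M$, and $f$ attains its minimum $t^\star$ over $\arg\min r_0$, on a set $Z^\star$.

If (1) is feasible, then $M=0$ and $t^\star$ is its optimal value. A QP satisfies Assumption 1 whenever $f$ is bounded below on $\arg\min r_0$, because feasible convex polynomial programs that are bounded below have solutions (Belousov and Klatte, 2002).

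For $t\ge t^\star$ we have $r^\star(t)=M$. For $t<t^\star$, every minimiser $z$ of $r(\cdot,t)$ has $\rho>0$, since otherwise it would minimise $r_0$ at a cost below $t^\star$. The differentiable function $r(z,\cdot)$ majorises the convex function $r^\star$ and touches it at $t$, so $(r^\star)'(t)=-\rho$.

### 2.2 The Two-Step Iteration

Given $t_k$ and $\sigma_k>0$, PVM computes
$$z_{k+\frac12}\in\arg\min_z r(z,t_k),\tag{2}$$
$$(z_{k+1},t_{k+1})=\arg\min_{z,t}\ r(z,t)+\frac{|z-z_{k+\frac12}|^2+(t-t_k)^2}{2\sigma_k}.\tag{3}$$
Both steps are taken to be exact until Section 4.3. We write $\delta_k=t^\star-t_k$.

If $t_k\ge t^\star$, then $(z_{k+\frac12},t_k)$ minimises $r$, and so $t_{k+1}=t_k$. Any overshoot is therefore permanent.

PPA on $r^\star$ is step (3) without the term $|z-z_{k+\frac12}|^2$. Bertsekas and Tseng (1994) do split such a partial step in two, but their first step minimises the *Moreau envelope* of $r$ over $z$, whereas (2) minimises $r$ itself. The results of Cummins and Kerrigan on PPA sequences are unaffected by this difference, but they do not transfer to (2)–(3).

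## 3. Worst-Case Overshoot

The main results of this section are Theorem 2, on a single step, and Theorem 3, on whole runs. Proofs are deferred to Appendix B and rely on the lemmas in Appendix A.

### 3.1 The Largest Possible Step

Define
$$\Omega(\sigma)=\frac{\sigma}{1+\sigma}\cdot\frac{\gamma^2}{4(\gamma-1)},\qquad \gamma=\max\Big\{2,\sqrt{\sigma+\tfrac12}\Big\}.$$

**Theorem 2 (Sharp Step Bound).** Let $t_k<t^\star$ and $\sigma=\sigma_k$. Then:

1. $t_{k+1}-t_k\ge\frac{\sigma}{1+\sigma}\,|(r^\star)'(t_k)|$.
2. If (1) is feasible, then $t_{k+1}-t_k\le\Omega(\sigma)\,\delta_k$. For every $\sigma$ this constant is optimal, even among problems with two variables, one inequality and a piecewise linear objective.
3. Whether or not (1) is feasible, $t_{k+1}-t_k\le\sigma\delta_k/(2\sqrt{1+\sigma}-1)$.

The function $\Omega$ is strictly increasing and grows like $\sqrt\sigma/4$. It equals one at
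$$\sigma^\star=\gamma_\star^2-\tfrac12\approx8.338,$$
where $\gamma_\star$ is the root above $2$ of $2\gamma^4-8\gamma^3+7\gamma^2-4\gamma+4$. Since $\Omega(10^4)\approx25.25$, one step with $\sigma=10^4$ can multiply the error in the level by $24$. By part 3, a step with $\sigma\le3$ never overshoots, even on an infeasible problem.

### 3.2 Safe Parameter Selection

An *adaptive rule* chooses $\sigma_k$ as a function of $(A,b,\mathcal C)$, the iterates up to $(z_{k+\frac12},t_k)$, and the restriction of $f$ to arbitrarily small neighbourhoods of those iterates. A fixed sequence is a special case. A rule is *safe* if $t_k\to t^\star$ on every feasible problem, from every $t_0\le t^\star$.

**Theorem 3 (Safe Rules).**

1. A fixed sequence is safe if and only if $\sum_k\sigma_k=\infty$ and $\sigma_k\le\sigma^\star$ for all $k$.
2. On the QP $\min\{x_1+x_2^2: x_1\ge0\}$, from any $t_0<0$, every safe adaptive rule has $\delta_k>0$ for all $k$ and $\liminf_k\delta_{k+1}/\delta_k>0$.

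Linear convergence remains available. If $t^\star-t\le\varphi\,|(r^\star)'(t)|$ for $t<t^\star$, then Theorem 2 gives a linear rate for any constant $\sigma\le3$, and for $\sigma\le\sigma^\star$ on feasible problems. This calmness condition holds for QPs (Cummins and Kerrigan, 2026).

## 4. Overshoot on a Quadratic Program

We now take $\mathcal C=\mathbb R^m_+$ and $f(x)=q(x)=\frac12x^\top Qx+p^\top x$ with $Q\succeq0$. Theorems 4 and 6 describe when overshoot occurs. Proposition 7 and Theorem 8 remove it.

### 4.1 An Exact Criterion

Call the QP *regular* if it has a solution $x^\star$ with nonempty active set $B$ such that $A_B$ has full row rank, $Q$ is positive definite on $\ker A_B$, and $\nabla q(x^\star)=-A_B^\top y$ with $y>0$. Let $N$ be the inactive set, and define
$$K=I+A_N^\top A_N,\qquad G=(A_BK^{-1}A_B^\top)^{-1},\qquad w=Gy+(1+|y|^2)y,\tag{4}$$
$$\pi^\star=\arg\min_{\pi\ge0}\ \pi^\top(G+I+yy^\top)\pi+4w^\top\pi,\qquad \omega=\frac{y^\top\pi^\star}{1+2|y|^2}.\tag{5}$$

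**Theorem 4 (First-Order Overshoot).** On a regular QP, one step of PVM satisfies
$$\frac{t_{k+1}-t^\star}{t^\star-t_k}\to\omega$$
as $t_k\uparrow t^\star$ and $\sigma_k\to\infty$, at any relative speed. Moreover, $\omega>0$ if and only if $w$ has a negative entry. In that case, every run with $t_0<t^\star$ and unbounded $\{\sigma_k\}$ stalls after finitely many steps. It stalls above $t^\star$ unless some step lands exactly on $t^\star$.

**Remark 5.** Multiplying the objective by $c>0$ replaces $w$ by $c\,(Gy+(1+c^2|y|^2)y)$, which is positive for large $c$. The outcome can thus depend on the units of the cost. Theorem 4 is therefore compatible with the accurate results that Cummins and Kerrigan report on their control problem, which we have not re-examined.

### 4.2 Random Linear Programs

**Theorem 6 (Typical Overshoot).** Let $Q=0$ and let $A$, $b$ and $p$ have independent standard normal entries. Conditioned on having an optimal solution, the LP is almost surely regular, and
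$$\mathbb P(\omega=0)=\Theta(1/n)\quad\text{as } n\to\infty,$$
uniformly in $m\ge n$.

The theorem concerns the sign of $\omega$ and makes no claim about its typical size.

### 4.3 Removing the Overshoot

The next result applies to any point $(z,t)$, however it was produced.

**Proposition 7 (Level Certificate).** For every QP, feasible or not, there are $\bar\eta,C>0$ with the following property. If $\rho=q(x)-t>0$ and $|\nabla_zr(z,t)|\le\eta\rho$ with $0\le\eta\le\bar\eta$, then
$$\tfrac34\rho-C\eta^2\ \le\ t^\star-t\ \le\ C(\rho+\eta^2).$$
If $Q=0$, both terms in $\eta^2$ may be deleted.

The overshoot bound of Cummins and Kerrigan is linear in the errors and sums them over all iterations. This one is quadratic in the last relative error, and it vanishes for LPs. It also explains the failure of (2)–(3). There the ratio $|\nabla_zr|/\rho$ equals $|z_{k+1}-z_{k+\frac12}|/(t_{k+1}-t_k)$, which need not be small however accurately (3) is solved.

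We therefore replace (2)–(3) by the following rule. Find any $z_{k+1}$ for which
$$\rho:=\frac{q(x_{k+1})-t_k}{1+\sigma_k}>0,\qquad t_{k+1}:=t_k+\sigma_k\rho,\qquad |\nabla_zr(z_{k+1},t_{k+1})|\le\eta\min\{\rho,\rho^{3/2}\}.\tag{6}$$

**Theorem 8 (Exact Convergence).** For every QP, feasible or not, there are $\eta^\star,C'>0$ such that the following hold whenever $0<\eta\le\eta^\star$ and $t_0<t^\star$.

1. For any centre $z_k$ and all sufficiently small $\epsilon>0$, test (6) is passed by the minimiser of the strongly convex function
$$r(z,t)+\frac{\epsilon|z-z_k|^2+(t-t_k)^2}{2\sigma_k}.$$
2. Every sequence satisfying (6) obeys
$$0<\delta_{k+1}\le\frac{C'}{C'+\sigma_k}\,\delta_k.$$
If $\sigma_k\to\infty$, then $t_k\uparrow t^\star$ superlinearly and $\operatorname{dist}(z_k,Z^\star)\to0$.

If $Q=0$, the same holds with $\eta\rho$ on the right of (6).

Step (2) is no longer needed, and the subproblem differs from (3) only in the centre and weight of its regulariser.

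**Remark 9.** The exponents are optimal. For $\min\{x^2/2:x\le1\}$ and small $\rho$, take $x=2\sqrt\rho$, $s=1-x$ and $t=\rho>t^\star$. Then $|\nabla_zr|=2\rho^{3/2}$. This point passes any test $|\nabla_zr|\le\eta\rho^a$ with $a<3/2$ once $\rho$ is small, and its overshoot is a quarter of the squared relative error.

The threshold $\eta^\star$ depends on the problem, but the strongly convex case has an explicit certificate. If $Q\succeq\mu I$ with $\mu>0$ and $\nabla_sr=0$, then strong convexity of $\rho q$ and convexity of $r_0$ give $t^\star-t\ge\rho-|\nabla_xr|^2/(2\mu\rho^2)$. Any $\eta<\sqrt{2\mu}$ in (6) then excludes overshoot.

## 5. Worked Example

Consider $\min\{x_1+(L+1)x_2: x_1+Lx_2\ge0,\ x_2\ge0\}$. Here $t^\star=0$, $y=(1,1)$ and $r^\star(t)=t^2/10$ for $t\le0$. Formulae (4)–(5) give
$$w=(4-L,\ L^2-L+4),\qquad \omega=\tfrac{2}{15}(L-4)\quad\text{for }L\ge4.$$

From $t_0=-5$, step (2) returns $x=(2L-2,-2)$ and $s=(-1,-1)$. In the region $\rho>0$, $s_1>0$, $s_2<0$, the nonzero residuals $(\rho,e_1,e_2,\nu_2)$ are linear in $(x,s,t)$, with Jacobian
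$$J=\begin{pmatrix}1&L+1&0&0&-1\\-1&-L&1&0&0\\0&-1&0&1&0\\0&0&0&1&0\end{pmatrix}.$$
Let $(JJ^\top+\sigma^{-1}I)\mu=(1,1,1,-1)$. The displacement $-J^\top\mu$ ends in that region, and hence solves (3), if $\mu_1>0$, $\mu_2<-1$ and $\mu_4<0$. In that case $t_1=-5+\mu_1$. These inequalities hold for every entry of Table 1. For instance, $\mu\approx(8.24,-4.27,122.8,-123.8)$ at $\sigma=10^4$.

*Table 1. The level $t_1$ for $L=9$.*

| $\sigma$ | $10^2$ | $10^3$ | $10^4$ | $\to\infty$ |
|---|---|---|---|---|
| PPA on $r^\star$ | $-0.24$ | $-0.025$ | $-0.0025$ | $0$ |
| Steps (2)–(3) | $-0.77$ | $2.52$ | $3.24$ | $10/3$ |

Eliminating $\mu_3$ and $\mu_4$ leaves
$$\left[\begin{pmatrix}2&-1\\-1&2\end{pmatrix}+\frac{I+c\,vv^\top}{\sigma}\right]\binom{\mu_1}{\mu_2}=\binom11+cv,\qquad v=\binom{L+1}{-L},\quad c=\frac{\sigma(2\sigma+1)}{\sigma^2+3\sigma+1}.$$
For $L=\sqrt\sigma\to\infty$ this gives $\mu_1\sim-\mu_2\sim\frac27\sqrt\sigma$, and back-substitution gives $\mu_4\sim-\frac47\sigma$. The order $\sqrt\sigma$ in Theorem 2 is therefore attained by LPs.

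## 6. Conclusions and Future Work

The two-step form of PVM is safe exactly for divergent schedules bounded by $\sigma^\star$, and no safe adaptive rule makes it superlinear. With large parameters it overshoots on most Gaussian LPs. The underlying idea of applying PPA to $r^\star$ is sound: under test (6) it converges superlinearly to the exact value, without dual variables.

We have not determined the exact threshold for QPs alone, or for infeasible problems. Nor have we measured how test (6) affects the number of Newton steps from a warm start.

## Appendix A. Supporting Results

Within one iteration, we put $\sigma=\sigma_k$. A bar marks quantities at $(z_{k+\frac12},t_k)$, and a superscript $+$ marks those at $(z_{k+1},t_{k+1})$.

**Lemma 10.** Let $t_k<t^\star$ and $F=f(x^+)-t_k$. Then $F\ge\bar\rho>0$, $\rho^+=F/(1+\sigma)$ and $t_{k+1}-t_k=\sigma\rho^+$.

*Proof:* Minimising (3) over $t$ gives $t=t_k+\frac\sigma{1+\sigma}(f(x)-t_k)_+$. Put $P=\frac12(f-t_k)_+^2$ and $W=r_0+|\cdot-\bar z|^2/(2\sigma)$. Then $z^+$ minimises $P/(1+\sigma)+W$, while $\bar z$ minimises $P+W$. Adding the two resulting inequalities gives $P(z^+)\ge P(\bar z)$, and the claims follow. ∎

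**Lemma 11.** Let $y,\varepsilon>0$, and let $h:\mathbb R\to\mathbb R$ be convex with unique minimiser $0$ and $h(0)=0$. Put $u=x_1/\varepsilon$ and consider $\min\{yu+h(x_2):u\ge0\}$, with $A=(-1/\varepsilon,0)$, $b=0$ and $\mathcal C=\mathbb R_+$. If $t_k<0$, then (2) has the unique solution
$$\bar x_2=0,\qquad \bar u=\frac{2yt_k}{1+2y^2},\qquad \bar s=\bar u/2.$$
Moreover, $x_2^+=0$, the ratio $t_{k+1}/t_k$ lies in $(1/(1+\sigma),1)$ and does not depend on $t_k$, and $u_{k+\frac12}\le u_{k+1}\le u_{k+\frac32}$.

*Proof:* Here $e=s-u$ and $\nu=\min\{s,0\}$. Since $\bar\rho>0$, optimality in (2) forces $\bar x_2=0$ and $\bar e=-\bar\nu=y\bar\rho$, which gives the formula. In (3), setting $x_2=0$ is optimal. The remaining problem is positively homogeneous in $t_k$, so $t_{k+1}/t_k$ is constant.

Lemma 10 gives $u^+\ge\bar u$ and $t_{k+1}>t_k$. Stationarity in $u$ and $s$ reads
$$e^+=y\rho^++\varepsilon^2(u^+-\bar u)/\sigma,\qquad s^+-u^++\min\{s^+,0\}+(s^+-\bar s)/\sigma=0.$$
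The left side of the second equation increases with $s^+$ and equals $\bar u-u^+\le0$ at $\bar s$. Thus $s^+\ge\bar s$, and so $-\nu^+\ge e^+\ge y\rho^+>0$. It follows that $u^+=\nu^+-e^+\le-2y\rho^+$.

In particular $f(x^+)<0$, so $t_{k+1}<t_k/(1+\sigma)$ by Lemma 10. Finally, $t_{k+1}=yu^+-\rho^+\ge u^+(1+2y^2)/(2y)$, which says that $u^+\le u_{k+\frac32}$. ∎

The next lemma is an error bound of the type proved by Li (1995). We derive it from Hoffman's (1952) theorem: the distance to the solution set of a consistent linear system is at most a constant times the residual.

**Lemma 12.** For a QP, let $g(z)=\sqrt{2(r_0(z)-M)}$. There are $\Lambda\ge1$ and $H>0$ such that, for all $z$,
$$E(z):=q(x)-t^\star+\Lambda g(z)\ge0,\qquad \operatorname{dist}(z,Z^\star)\le H\big(E+\sqrt E\big).$$
If $Q=0$, the square root may be deleted.

*Proof:* Let $(e^\star,u^\star)$ be the least-norm point of the polyhedron $\{(Ax+s-b,u):x\in\mathbb R^n,\ s\in\mathbb R^m,\ u\ge-s\}$. Its squared norm is $2M$. The point $(e,(-s)_+)$ lies in this polyhedron and has squared norm $2r_0(z)$, so it is within $g(z)$ of $(e^\star,u^\star)$. Hence
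$$\bar Z:=\arg\min r_0=\{z:Ax+s-b=e^\star,\ -s\le u^\star\},$$
and $z$ has residual at most $g(z)$ in this system. Thus $\operatorname{dist}(z,\bar Z)\le H_0\,g(z)$ for some $H_0$.

Fix $z^\star\in Z^\star$, and put $d=x-x^\star$ and $\ell=\nabla q(x^\star)^\top d$. Since $\ell\ge0$ on $\bar Z$, we have $\ell\ge-(\Lambda-1)g$ with $\Lambda=1+H_0|\nabla q(x^\star)|$. From $q-t^\star=\ell+\frac12d^\top Qd$ we obtain $E\ge g+\frac12d^\top Qd$ and $E\ge\ell$. Now apply Hoffman's theorem to $Z^\star=\{z\in\bar Z:\ell\le0,\ Q^{1/2}d=0\}$. ∎

**Lemma 13.** Let $m\ge n\ge4$, and let $A$ and $p$ have independent standard normal entries. Fix a set $B$ of $n$ rows, put $y=-A_B^{-\top}p$, define $w$ by (4), and let $\theta\in[0,\pi/2)$ be the angle between $y$ and $w$. There are a standard normal $\xi$ and positive random variables $Z_1,Z_2$, independent of $\xi$ and with means bounded by an absolute constant, such that

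- $|\xi|\le Z_1\tan\theta$ outside an event of probability $O(1/n)$;
- $\tan\theta\le Z_2|\xi|$ almost surely.

*Proof:* We use the following fact (Muirhead, 1982, Theorem 3.2.12). If $W$ is a $d\times d$ Wishart matrix with $k\ge d$ degrees of freedom and scale $\Sigma$, and $a\ne0$ is fixed, then $a^\top\Sigma^{-1}a/a^\top W^{-1}a\sim\chi^2_{k-d+1}$.

Rotating $x$ changes neither $y$ nor $w$, so we may take $p=(-|p|,0,\dots,0)$. Write $A_B=(a_1,X)$, where $a_1$ is the first column. Let $u$ be a unit normal to the columns of $X$, and put
$$W=X^\top X,\qquad \xi=u^\top a_1,\qquad h=W^{-1}X^\top a_1,\qquad v=(1,-h).$$
Then $A_Bv=\xi u$ and $y=|p|u/\xi$, and $\xi$ is standard normal and independent of $(X,h,A_N,|p|)$.

Let $\beta$ consist of the last $n-1$ entries of $Kv$. Since $Gu=A_B^{-\top}Kv/\xi$, we have $u^\top Gu=v^\top Kv/\xi^2$ and $X^\top Gu=\beta/\xi$. Therefore
$$\tan\theta=\frac{|\xi|\,(\beta^\top W^{-1}\beta)^{1/2}}{v^\top Kv+\xi^2+|p|^2}.\tag{A.1}$$

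Given $W$, the vector $h$ is $\mathcal N(0,W^{-1})$. By the quoted fact, $|h|^2$ is a ratio $\chi^2_{n-1}/\chi^2_2$ of independent variables, so $\mathbb E|h|^{-2}=2/(n-3)$. Multiplying the two densities shows that, given $h$, the matrix $W$ is Wishart with $n+1$ degrees of freedom and scale $(I+hh^\top)^{-1}$. As $\beta$ depends only on $(h,A_N)$, the same fact gives
$$(\beta^\top W^{-1}\beta)^{1/2}=D/\varsigma,\qquad D^2=|\beta|^2+(h^\top\beta)^2,$$
where $\varsigma^2\sim\chi^2_3$ is independent of $(h,A_N,\xi,|p|)$.

Put $\alpha=|A_Nv|/|v|$ and $\kappa=1+\alpha^2\ge2\alpha$. Splitting $A_N$ along $v$ and $v^\perp$ gives $Kv=\kappa v+\alpha|v|\phi$, where $\phi$ is standard normal in $v^\perp$ given $(h,\alpha)$. Hence
$$v^\top Kv=\kappa|v|^2,\qquad h^\top\beta=(Kv)_1-v^\top Kv=-\kappa|h|^2+\alpha|v|\phi_1.$$
Given $h$, the variance of $|v|\phi_1$ is $|h|^2$. Outside an event of probability at most $2/(n-3)+1/n$, we thus have $|v||\phi_1|\le|h|^2$ and $\xi^2\le n$. Then $D\ge\kappa|h|^2/2$, and (A.1) gives the first claim with
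$$Z_1=2\varsigma\big(1+(1+n+|p|^2)/|h|^2\big).$$
For the second claim, $D\le2|Kv|+\kappa|v|^2$ and $|Kv|\le\kappa|v|(1+|\phi|)$, so we may take
$$Z_2=\big(1+2(1+|\phi|)/|h|\big)/\varsigma.$$
Both means are bounded because $\mathbb E|h|^{-2}=O(1/n)$. ∎

## Appendix B. Proofs of Main Results

*Proof of Theorem 2:* Part 1 is contained in Lemma 10. Write $\delta=\delta_k$ and $F=f(x^+)-t_k$.

*Upper bounds.* Let $z,z'$ have residuals $(e,\nu)$ and $(e',\nu')$, let $v\in\partial f(x)$, and let $\rho\ge0$. Convexity of $f$ and the projection inequality $\nu^\top(\Pi_{\mathcal C}s'-\Pi_{\mathcal C}s)\le0$ give
$$\big\langle(\rho v+A^\top e,\ e+\nu),\,z'-z\big\rangle\le\rho(f(x')-f(x))+e^\top(e'-e)+\nu^\top(\nu'-\nu).\tag{B.1}$$

Suppose (1) is feasible. At $\bar z$, the first vector in (B.1) vanishes for some $v$, so $|\bar e|=|\bar\nu|=:a$. Taking $z'\in Z^\star$ yields
$$2a^2\le\bar\rho(\delta-\bar\rho).$$
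At $z^+$, that vector equals $(\bar z-z^+)/\sigma$ for some $v$. Take $z'=\bar z$ and put $d=\bar\nu-\nu^+$. Since $I-\Pi_{\mathcal C}$ is nonexpansive, the left side of (B.1) is at least $|d|^2/\sigma$. Therefore
$$\rho^+(F-\bar\rho)\le (e^+)^\top(\bar e-e^+)+\bar\nu^\top d-\Big(1+\frac1\sigma\Big)|d|^2\le\frac{a^2}4\Big(1+\frac\sigma{1+\sigma}\Big).$$
Multiplying by $1+\sigma$ and using the bound on $a$ gives
$$F(F-\bar\rho)\le\tfrac14\gamma^2\bar\rho(\delta-\bar\rho).\tag{B.2}$$
Since $F^2+\frac14\gamma^2\bar\rho^2\ge\gamma F\bar\rho$, we conclude that $F\le\gamma^2\delta/(4(\gamma-1))$. Lemma 10 now gives the bound in part 2.

Without feasibility, $\bar z$ minimises $\bar\rho f+r_0$, and $z^+$ minimises $\rho^+f+r_0+|\cdot-\bar z|^2/(2\sigma)$. Hence
$$\rho^+(F-\bar\rho)\le r_0(\bar z)-M\le\bar\rho(\delta-\bar\rho).$$
This is (B.2) with $\gamma$ replaced by $2\sqrt{1+\sigma}$, and part 3 follows.

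*Sharpness.* For $\sigma\le7/2$, a constant objective attains $\Omega=\sigma/(1+\sigma)$. For $\sigma>7/2$, define the positive numbers
$$\bar\rho=\frac\gamma{2(\gamma-1)},\quad F=\frac{\gamma\bar\rho}2,\quad a=\sqrt{\frac{\bar\rho(1-\bar\rho)}2},\quad y=\frac a{\bar\rho},\quad \kappa=\frac{(1+\sigma)a}{2F}.$$
Then $\kappa>y$, because $1+\sigma>\gamma$, and $F(F-\bar\rho)=a^2\gamma^2/2$. Take the constraint of Lemma 11 and the objective
$$f_\varepsilon=\max\{\,yu+\varepsilon^2|x_2|,\ \ \kappa(u+2a)-2ay-\varepsilon x_2\,\}.\tag{B.3}$$
Assumption 1 holds by coercivity. The point $u=0$, $x_2=2a(\kappa-y)/\varepsilon$ shows that $0\le t^\star\le2a(\kappa-y)\varepsilon$.

Let $t_k=-1$. For the first branch alone, Lemma 11 gives the unique solution $(u,x_2,s)=(-2a,0,-a)$ of (2). The function $f_\varepsilon$ dominates that branch and agrees with it there, so the solution is unchanged.

As $\varepsilon\downarrow0$, the convex objective of (3), in the variables $(u,x_2,s,t)$, converges locally uniformly to
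$$\tfrac12(f_0(u)-t)_+^2+\tfrac12(s-u)^2+\tfrac12\min\{s,0\}^2+\frac{x_2^2+(s+a)^2+(t+1)^2}{2\sigma}.$$
This limit is strongly convex, so the minimisers converge to its minimiser. That minimiser is
$$x_2=0,\qquad s=-a+\frac{\sigma a}{2(1+\sigma)},\qquad u=s-\frac a2,\qquad t=-1+\frac{\sigma F}{1+\sigma}.$$
Indeed, $u+2a=a\gamma^2/(1+\sigma)>0$, so the second branch is active and $f_0(u)+1=\bar\rho+a^2\gamma^2/(2F)=F$. Hence $\rho=F/(1+\sigma)$ and $\kappa\rho=a/2=s-u$, and all partial derivatives vanish. Since $\delta\to1$, we obtain $(t_{k+1}-t_k)/\delta\to\Omega(\sigma)$. ∎

*Proof of Theorem 3:* 1) Under the two conditions, Theorem 2 shows that $t_k$ increases to a limit $\tau\le t^\star$. If $\tau<t^\star$, then each step is at least $\frac{\sigma_k}{1+\sigma_k}|(r^\star)'(\tau)|$. These bounds have infinite sum, a contradiction.

If $\sum\sigma_k<\infty$, then the problem of Lemma 11 has $\delta_k\ge\delta_0\prod_j(1+\sigma_j)^{-1}>0$, so the sequence is not safe.

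If some $\sigma_k>\sigma^\star$, choose $\varepsilon$ so that (B.3) overshoots from $t_k=-1$. For the first branch alone, Lemma 11 provides $t_0<0$ with $t_k=-1$, and all iterates up to $z_{k+\frac12}$ have $x_2=0$ and $u\le-2a$. The function $f_\varepsilon$ equals that branch at such points and dominates it elsewhere. The run on $f_\varepsilon$ therefore has the same iterates, and then overshoots.

2) Lemma 11 applies with $y=\varepsilon=1$. It gives $\delta_{k+1}>\delta_k/(1+\sigma_k)>0$, and safety gives $\delta_k\to0$. It thus suffices to show that $\sigma_k<10^4$ whenever $\delta:=\delta_k\le1/64$.

Suppose not, and replace the objective by
$$\tilde f=\max\{x_1+x_2^2,\ 16x_1-x_2+8\delta\}.$$
Assumption 1 holds by coercivity. All iterates up to $z_{k+\frac12}$ have $x_2=0$ and $x_1\le-2\delta/3$, so $\tilde f=f$ near them. Since $\tilde f\ge f$, the rule produces the same iterates and the same $\sigma_k$ on $\tilde f$. The new optimal value lies in $[0,\delta]$, because $\tilde f(0,8\delta)=64\delta^2\le\delta$.

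Comparing the objective of (3) with its value at $(x,s,t)=(0,0,8\delta)$ gives $2r(z^+,t_{k+1})\le82\delta^2/10^4$. Every residual is therefore at most $\delta/10$ in modulus, and $x_1^+\ge-\delta/5$. Where $x_2>0$, every subgradient of $\tilde f$ has second entry at least $-1$. Stationarity in $x_2$ thus gives $x_2^+\le\sigma\rho^+=t_{k+1}+\delta$. Consequently,
$$t_{k+1}=\tilde f(x^+)-\rho^+\ge-\tfrac{16}5\delta-(t_{k+1}+\delta)+8\delta-\tfrac1{10}\delta.$$
Hence $t_{k+1}>\delta$, which contradicts safety. ∎

*Proof of Theorem 4:* Put $c=1+2|y|^2$. By regularity, the linear system
$$Qd+A_B^\top(\lambda-y)=0,\qquad A_Bd=2\rho\lambda$$
is nonsingular at $\rho=0$. For small $\rho>0$, its solution is $d=\rho d'+O(\rho^2)$ and $\lambda=y+O(\rho)>0$, with $A_Bd'=2y$. Set
$$x=x^\star+d,\qquad s_B=-\rho\lambda,\qquad s_N=b_N-A_Nx>0,\qquad t=q(x)-\rho=t^\star-c\rho+O(\rho^2).$$
At this point $\nabla_zr=0$, and $\nabla_z^2r\succ0$ because $Q$ is positive definite on $\ker A_B$. These points are therefore the unique solutions of (2) for all levels just below $t^\star$.

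Write $(z,t)=(z^\star,t^\star)+\rho\zeta$ with $\zeta=(d,h,\tau)$, and put $r=\rho^2R_\rho(\zeta)$. As $\rho\downarrow0$, the centre $\zeta_\rho$ of (3) converges to $\bar\zeta=(d',(-y,-A_Nd'),-c)$. Also, $R_\rho$ converges locally uniformly to
$$R(\zeta)=\tfrac12(-y^\top A_Bd-\tau)_+^2+\tfrac12|Ad+h|^2+\tfrac12|(-h_B)_+|^2.$$
Let $T=\{R=0\}$. For $\zeta\in T$ and small $\rho$, the point $\zeta'=\zeta+(0,0,\frac\rho2d^\top Qd)$ has $R_\rho(\zeta')=0$. The solution $\zeta^+$ of (3) thus satisfies
$$2\sigma R_\rho(\zeta^+)+|\zeta^+-\zeta_\rho|^2\le|\zeta'-\zeta_\rho|^2.$$
So $\zeta^+$ stays bounded as $\rho\downarrow0$ and $\sigma\to\infty$. Each cluster point lies in $T$ and is at least as close to $\bar\zeta$ as any $\zeta\in T$. Hence $\zeta^+\to\Pi_T(\bar\zeta)$.

Points of $T$ have $h=-Ad$, $\pi:=h_B\ge0$ and $\tau\ge y^\top\pi$. Their squared distance to $\bar\zeta$ is
$$(d-d')^\top K(d-d')+|\pi+y|^2+(\tau+c)^2.$$
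For fixed $\pi$, the best $\tau$ is $y^\top\pi$. The minimum of the first term subject to $A_B(d-d')=-(\pi+2y)$ is $(\pi+2y)^\top G(\pi+2y)$. Expanding gives the objective of (5) plus a constant. Thus $(t_{k+1}-t^\star)/\rho\to y^\top\pi^\star$, while $\delta_k/\rho\to c$. This proves the limit.

Since $y>0$, we have $\omega=0$ if and only if $\pi^\star=0$, that is, if and only if $w\ge0$.

Finally, let $\omega>0$ and let $\{\sigma_k\}$ be unbounded. If $t_k<t^\star$ for all $k$, then $t_k\uparrow t^\star$ by Theorem 2(1). The limit above then forces $t_{k+1}>t^\star$ for some $k$, a contradiction. ∎

*Proof of Theorem 6:* We first remove the conditioning by the sign-invariance argument familiar from the average-case analysis of the simplex method (e.g. Adler and Megiddo, 1985).

Almost surely, for every set $B$ of $n$ rows, $A_B$ is invertible and the $m$ entries of $y=-A_B^{-\top}p$ and $b_N-A_NA_B^{-1}b_B$ are nonzero. The LP is then solvable if and only if these entries are all positive for some $B$. That set is unique, and the LP is regular.

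Negating row $i$ of $(A,b)$ negates only the $i$th of these entries. It preserves both the distribution of the data and the event
$$\mathcal E_B=\{y_iw_i\ge0\text{ for all }i\in B\}.$$
Hence $B$ is optimal with probability $2^{-m}$, independently of $\mathcal E_B$. By Theorem 4, the probability to be estimated equals the unconditional probability $\mathbb P(\mathcal E_B)$ for one fixed $B$.

Replacing $A_B$ by $UA_B$, with $U$ orthogonal, maps $(y,w)$ to $(Uy,Uw)$. Let $g,g'$ be standard normal vectors in $\mathbb R^n$, independent of each other and of everything else. Put $c=g^\top g'/|g|^2$ and $g''=g'-cg$. The directions of $y$ and $w$ have the joint law of $g/|g|$ and $\cos\theta\,g/|g|+\sin\theta\,g''/|g''|$. Therefore
$$\mathbb P(\mathcal E_B)=\mathbb P(Y\tan\theta\le1),\qquad Y=\frac{|g|}{|g''|}(S+c),\qquad S=\max_i(-g_i'/g_i).$$
The variable $S$ is a maximum of $n$ independent Cauchy variables. For $\lambda\ge1$,
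$$\mathbb P(S\le\lambda)\le e^{-n/(4\lambda)},\qquad \mathbb P(S>\lambda)\le n/\lambda.$$
In particular, $S_1=\max\{S,1\}$ has $\mathbb E[1/S_1]\le4/n$.

For the upper bound, we have $|g'|\le2|g|$ and $S\ge4$ outside an event of probability $O(1/n)$, and then $Y\ge(S-2)/2\ge S_1/4$. By Lemma 13, and since the density of $|\xi|$ is below one,
$$\mathbb P(\mathcal E_B)\le O(1/n)+\mathbb P(|\xi|\le4Z_1/S_1)\le O(1/n)+16\,\mathbb E[Z_1]/n.$$

For the lower bound, $|g|/|g''|\to1$ and $c\to0$ in probability. By the tail bound on $S$ and Markov's inequality, there is an absolute constant $C$ such that $YZ_2\le Cn$ with probability at least $1/2$ for large $n$. This event is independent of $\xi$. Lemma 13 then gives $\mathbb P(\mathcal E_B)\ge\frac12\mathbb P(|\xi|\le1/(Cn))$, which is of order $1/n$. ∎

*Proof of Proposition 7:* Use the notation of Lemma 12. Put $u=q(x)-t^\star$, so that $t^\star-t=\rho-u$ and $E=u+\Lambda g$. With $\rho$ held fixed, the convex function $\rho q+r_0$ has gradient $\nabla_zr(z,t)$ at $z$. Comparing $z$ with its projection onto $Z^\star$ gives
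$$u+\frac{g^2}{2\rho}\le\eta\operatorname{dist}(z,Z^\star).$$
Set $\alpha=1/(2\Lambda)\le1/2$ and $\bar\eta=\alpha/(2H)$. By Lemma 12 and Young's inequality, the right side is at most $\alpha E+c\eta^2$, where $c=\Lambda H^2$ in general and $c=0$ if $Q=0$. Thus
$$(1-\alpha)u+\frac{g^2}{2\rho}\le\frac g2+c\eta^2.\tag{B.4}$$
Since $g/2-g^2/(2\rho)\le\rho/8$, we obtain $u\le\rho/4+2c\eta^2$. This is the lower bound.

Substituting $u\ge-\Lambda g$ in (B.4) gives $g^2\le2\Lambda\rho g+2c\rho\eta^2$. Hence
$$g\le2\Lambda\rho+\eta\sqrt{2c\rho}\le(2\Lambda+1)\rho+c\eta^2.$$
The upper bound follows from $t^\star-t\le\rho+\Lambda g$. ∎

*Proof of Theorem 8:* We prove part 2 first. Take $\eta^\star=\min\{\bar\eta,1/(2\sqrt C)\}$. In (6) we have $\rho=q(x_{k+1})-t_{k+1}$, so Proposition 7 applies with relative error $\eta\min\{1,\sqrt\rho\}$. It yields
$$\rho/2\le\delta_{k+1}\le C'\rho,\qquad C'=C+\tfrac14.$$
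If $Q=0$, these bounds also follow from the weaker test. Substituting $\rho=(\delta_k-\delta_{k+1})/\sigma_k$ gives the contraction. The estimates of $u$ and $g$ in the preceding proof show that $E(z_{k+1})=O(\rho)=O(\delta_{k+1})$. Lemma 12 then gives $\operatorname{dist}(z_k,Z^\star)\to0$.

For part 1, let $t_k<t^\star$ and $\hat t=\operatorname{prox}_{\sigma r^\star}(t_k)$. Then $\hat t<t^\star$, because $(r^\star)'$ vanishes on $[t^\star,\infty)$. For $\epsilon=0$, the minimisers are the pairs $(z,\hat t)$ with $z\in\arg\min r(\cdot,\hat t)$, and each has $\rho>0$ and $\nabla_zr=0$.

As $\epsilon\downarrow0$, the regularised minimisers converge to the pair whose $z$ is nearest to $z_k$. They also satisfy $t=t_k+\sigma\rho$ by stationarity in $t$. By continuity, they pass (6) for all small $\epsilon$. ∎
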